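# Transformer Choice Nets at Every Assortment Size: Random Utility Beyond the Mixed Logit

Claude

*Autonomous unpublished manuscript*

## Abstract

The Transformer Choice Net (TCNet) of Wang, Li and Talluri applies one set of weights to assortments of any size, but its universality theorem fixes the catalog first. We ask which random utility models the softmax network can approximate on all assortments at once, when items come in $k$ feature types. These models turn out to be exactly the *circulating logits*, which consist of a mixed logit together with a divergence-free flow on the simplex of tastes. The flow vanishes for two types and can matter greatly for more. Against this class, the worst-case excess cross-entropy of the best mixed logit lies between $\log(k/2)-0.62$ and $\log(k/2)$, while TCNets make the excess arbitrarily small on the examples that give the lower bound. For baskets of two items, the approximable circulating logits shrink to the multinomial logit, and two extra decoder inputs restore the whole class. Finally, a TCNet of any depth that is exactly a random utility model must be a multinomial logit.

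## 1 Introduction

A retailer may show a customer three products or three thousand. Feature-based choice models are attractive because one fitted model covers both cases. The TCNet of Wang et al. (2023) is such a model: attention accepts any number of items, and the parameter count does not depend on the catalog.

Wang et al. also prove that every choice model on a fixed catalog is a TCNet. Their construction uses unnormalized attention and a decoder that grows exponentially with the catalog. It leaves open what a single softmax network can do as assortments grow. We answer this question for *rational* customers, who choose according to a random ranking of the items.

Our contributions are the following.

- We characterize the rational models that TCNets approximate uniformly over assortments (Theorem 1). The class is strictly larger than the mixed logit. The theorem also describes all continuous random utility models with the replication invariance of Yellott (1977), with no independence or additivity assumption.
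- We determine, to within 0.62 nats for every $k$, the largest cross-entropy advantage of TCNets over mixed logits on this class (Theorem 2). Thus a TCNet can beat every mixed logit by a wide margin even when all customers are rational.
- We show that the class collapses to the multinomial logit (MNL) for baskets, and we give a small change to the architecture that prevents the collapse (Theorem 3).
- We show that the only exactly rational TCNets are MNL models (Theorem 4).

## 2 Literature Review

**Random utility and replication.** Falmagne (1978) characterizes random utility on a finite catalog by the inequalities of Block and Marschak (1960). The closest predecessor of Theorem 1 is Yellott (1977). He shows that, among additive models with i.i.d. noise, invariance under replicating the whole assortment singles out the MNL. We allow arbitrary random rankings.

**Mixed logit.** McFadden and Train (2000) approximate general random utility models by mixed logits. They bound the number of alternatives and allow unobserved attributes that distinguish items. Here assortments are unbounded and tastes attach to observed features.

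Saito (2018) axiomatizes the mixed logit through its surplus function, and Sandomirskiy et al. (2026) derive the linear random-coefficients logit from a separability axiom. Chang et al. (2022) find approximation gaps caused by affinely dependent features. Our gap holds for arbitrary nonlinear utilities and for one-hot types. It comes from a failure of the symmetry condition of Daly and Zachary (1978). That condition is known not to be necessary for random utility in general (see Bhattacharya, 2019).

**Neural choice models and Transformers.** RUMnet (Aouad and Désir, 2022) is rational by construction. DeepHalo (Zhang et al., 2026) controls the order of context effects, and Xiao and Jia (2026) prove universality and depth separation for circuits of MNL units on finite menu families.

Furuya et al. (2024) treat softmax Transformers as continuous maps of the empirical token distribution and prove universality for any number of tokens. Our Lemma 1 is an elementary finite-type version of that fact. The vanishing influence of a single token, used in Theorem 3(a), goes back to Hahn (2020). To our knowledge, the intersection of these maps with random utility has not been described before.

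## 3 Problem Setup

### 3.1 Preliminaries on Choice Models

There are $k\ge2$ *types* with distinct feature vectors, and countably many items of each type. An assortment $\mathcal S$ is a finite nonempty set of items. Write $n=(n_1,\dots,n_k)$ for its type counts, $|n|=\sum_a n_a$, and $\mu^{\mathcal S}=n/|n|$. Let $\Delta$ be the probability simplex in $\mathbb R^k$, let $\Delta^\circ$ be its subset with all coordinates positive, and let $\mathbf 1=(1,\dots,1)$.

A choice model $P(i|\mathcal S)$ is **rational** if, for every finite set $\mathcal T$, some random ranking of $\mathcal T$ makes $i$ the best item of $\mathcal S$ with probability $P(i|\mathcal S)$ for all $i\in\mathcal S\subseteq\mathcal T$. By Falmagne (1978), this holds if and only if

$$\mathrm{BM}(i,\mathcal C,\mathcal T):=\sum_{\mathcal C\subseteq\mathcal R\subseteq\mathcal T}(-1)^{|\mathcal R\setminus\mathcal C|}P(i|\mathcal R)\ge0\qquad\text{for all } i\in\mathcal C\subseteq\mathcal T. \tag{1}$$

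By inclusion–exclusion, (1) is then the probability that the items of $\mathcal T$ ranked above $i$ are exactly $\mathcal T\setminus\mathcal C$.

A **mixed logit** chooses each item of type $a$ with probability

$$\int_\Delta \frac{\theta_a}{\langle n,\theta\rangle}\,\pi(d\theta),$$

where $\pi$ is any probability measure. A customer with $\langle n,\theta\rangle=0$ chooses uniformly. The MNL is the case of a point mass in $\Delta^\circ$.

### 3.2 Approximation Task

A TCNet $f$ receives an assortment $\mathcal S$ and the candidates $\mathcal C\subseteq\mathcal S$ not yet chosen. It computes a utility for each candidate and applies a softmax. We allow any finite composition of:

- affine maps and residual connections;
- ReLU or GELU activations;
- layer normalization with a stabilizer $\epsilon>0$;
- multi-head softmax self-attention and cross-attention.

Items of one type have the same hidden vectors. A head attending to a set with proportions $\mu$ gives type $a$ the output

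$$\frac{\sum_b\mu_be^{\langle Q_a,K_b\rangle}V_b}{\sum_b\mu_be^{\langle Q_a,K_b\rangle}}.$$

This expression is defined and continuous on all of $\Delta$. Hence the utilities are continuous functions $u_a(\mu^{\mathcal C},\mu^{\mathcal S})$ on $\Delta^2$. For a single choice, $\mathcal C=\mathcal S$.

We call $P$ **approximable** if

$$\inf_f\sup_{\mathcal S}\mathrm{TV}\big(P(\cdot|\mathcal S),f(\mathcal S,\mathcal S)\big)=0,$$

where TV is total variation distance. We call $P$ **proportional** if each item of type $a$ has probability $p_a(\mu^{\mathcal S})/n_a$, where the *share map* $p:\Delta\to\Delta$ is continuous and $p_a(\mu)=0$ whenever $\mu_a=0$. This is Yellott's invariance together with continuity. We write $p(n)=p(n/|n|)$, also for real $n$.

**Lemma 1.** *A choice model is approximable if and only if it is proportional.*

The proof is in Appendix A. It remains to find out which proportional models are rational.

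## 4 Circulating Logit

### 4.1 Definition

Let $\sigma$ be a probability measure on $\Delta^\circ$, and let $q:\Delta^\circ\to\Delta$ be measurable. The pair is *balanced* if

$$\int\langle\nabla\varphi(\theta),\,q(\theta)-\theta\rangle\,\sigma(d\theta)=0\qquad\text{for all }\varphi\in C^1(\mathbb R^k). \tag{2}$$

In other words, the flow $(q-\theta)\sigma$ has zero divergence. The **circulating logit** of a balanced pair chooses each item $i$ of type $a$ with probability

$$P(i|\mathcal S)=\int\frac{q_a(\theta)}{\langle n,\theta\rangle}\,\sigma(d\theta). \tag{3}$$

Zero flow, $q(\theta)=\theta$, gives a mixed logit.

For intuition, picture a customer who lowers her standard until some item meets it. The vector $\theta$ gives the relative acceptance rates accumulated so far, and $q$ gives the current rates. As the standard falls, $\theta$ drifts toward $q$. Condition (2) lets each customer's tastes move while the population's distribution of tastes stays fixed.

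### 4.2 An Example: the Rounded Logit

Give the items i.i.d. standard Gumbel utilities. The customer rounds them down to a grid of mesh $L$ with a uniformly random offset. She breaks ties in favor of the lower type index, and then by unrounded utility. This defines a random ranking, so the model is rational.

Put $\beta=e^L$ and

$$W_a=\beta(n_1+\dots+n_a)+n_{a+1}+\dots+n_k,\qquad 0\le a\le k.$$

Type $a$ wins in the cell $[x,x+L)$ when all earlier types are below $x$, its own maximum is in the cell, and all later types are below $x+L$. With $t=e^{-x-L}$, this has probability $e^{-tW_{a-1}}-e^{-tW_a}$. Summing over cells and averaging over the offset gives

$$p_a(n)=\frac1L\int_0^\infty\big(e^{-tW_{a-1}}-e^{-tW_a}\big)\frac{dt}t=\frac1L\log\frac{W_a}{W_{a-1}}. \tag{4}$$

The model is therefore proportional.

It is not a mixed logit when $k\ge3$. To see this, let $g_a=p_a/n_a$. Every mixed logit satisfies $\partial g_1/\partial n_2=\partial g_2/\partial n_1$ for positive $n$. In contrast, (4) gives

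$$\frac{\partial g_1}{\partial n_2}=-\frac{\beta-1}{LW_0W_1},\qquad \frac{\partial g_2}{\partial n_1}=-\frac{\beta(\beta-1)}{LW_1W_2}.$$

These agree only when $W_2=\beta W_0$, that is, when $n_3+\dots+n_k=0$.

## 5 Expressiveness of TCNet

### 5.1 Single Choice

**Theorem 1.** *For a choice model $P$, the following are equivalent:*

1. *$P$ is rational and approximable;*
2. *$P$ is rational and proportional;*
3. *$P$ is a circulating logit.*

*The model determines $\sigma$, and it determines $q$ up to $\sigma$-null sets. It is a mixed logit if and only if $q(\theta)=\theta$ almost everywhere. This always holds for $k=2$ and can fail for every $k\ge3$.*

The proof is in Appendix B.

A single no-purchase item lets the network infer the assortment size from that item's proportion. The same class then governs large assortments.

**Corollary 1.** *Suppose every assortment also contains one no-purchase item with its own feature vector. Let $P$ be rational, with probabilities that depend only on types and counts. Then $P$ is approximable if and only if there is a circulating logit whose type shares differ from those of $P$ by $o(1)$, uniformly as $|n|\to\infty$.*

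Familiar rational models can lie far outside this class. Take an i.i.d. probit with mean utilities $v_1>v_2$ and counts $(N,MN)$. For fixed $M$, the difference between the two noise maxima tends to zero in probability as $N\to\infty$, so the share of type 1 tends to one. A fixed TCNet has bounded utilities and gives type 1 a share of $O(1/M)$. Every TCNet therefore has worst-case TV error 1 on this probit.

### 5.2 Comparison against the Mixed Logit

We measure performance by the cross-entropy loss on which TCNets are trained. Its excess over the loss of the true model is a Kullback–Leibler divergence. Define

$$\mathrm{Gap}(P)=\inf_{Q\text{ mixed logit}}\ \sup_{\mathcal S}\ \mathrm{KL}\big(P(\cdot|\mathcal S)\,\|\,Q(\cdot|\mathcal S)\big).$$

**Theorem 2.** *For every $k\ge2$,*

$$\log(2k)-2\ \le\sup_{P\text{ circulating logit}}\mathrm{Gap}(P)\ \le\ \log(k/2).$$

*The lower bound holds already for the supremum over rounded logits. For each rounded logit, the corresponding infimum over TCNets is zero.*

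The proof is in Appendix C. The two bounds differ by $2-2\log2<0.62$. Guessing an offered type uniformly, and then an item within it, has excess loss at most $\log k$. So in the worst case the best mixed logit improves on this guess by only a constant. The assortments that witness the lower bound are large and unbalanced.

### 5.3 Sequential and Multiple Choices

A rational customer who buys $r$ items takes her $r$ best. The law of this basket is determined by $P$ through (1). As in Wang et al. (2023), a TCNet generates a basket by sampling $r$ times and removing each sampled item from $\mathcal C$. Let $e_r(P,f)$ be the supremum, over $|\mathcal S|\ge r$, of the TV distance between the two basket laws.

**Theorem 3.** *Let $P$ be the circulating logit of $(\sigma,q)$.*

*(a) Every TCNet $f$ satisfies*
$$e_2(P,f)\ge\max_a\mathrm{Var}_\sigma(\theta_a).$$
*Consequently, $\inf_fe_2(P,f)=0$ if and only if $P$ is an MNL.*

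*(b) If the utility decoder also receives $1/|\mathcal S|$ and the type counts of $\mathcal S\setminus\mathcal C$, then $\inf_fe_r(P,f)=0$ for every fixed $r$.*

The proof is in Appendix D. The first purchase is informative about tastes in an assortment of any size. The original network sees that purchase only through $\mu^{\mathcal C}-\mu^{\mathcal S}$, which tends to zero.

### 5.4 Exact Rationality

Apart from the MNL, the models in Theorem 1 are reached only as limits.

**Theorem 4.** *If the single-choice model of a TCNet is rational, then it is an MNL. The same holds when features range over a subset of $\mathbb R^d$ without isolated points and rationality is required only on finite sets of distinct feature vectors.*

The proof is in Appendix E. It applies at every depth, width and number of heads.

## 6 Conclusion and Future Directions

When one softmax TCNet must serve all assortment sizes, the rational single-choice models within its reach are the circulating logits. This class can be far from the mixed logit. Capturing its baskets requires direct access to what has already been bought. Two questions remain open.

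**Finite sizes.** Theorem 4 does not bound the size of a catalog on which (1) fails. Such a bound would give a practical audit of trained networks.

**Estimating the flow.** The flow is identified by choice probabilities. We have not tested whether it is present in retail data, or whether it explains part of the reported advantage of TCNets over mixed logits.

## Appendix A: Proof of Lemma 1

Below, $e_a$ is the $a$-th unit vector and $|\cdot|$ is the $\ell^1$ norm.

**Lemma 2.** *Let $Z$ be a compact subset of a Euclidean space. Let $\mu:Z\to\Delta$ and $J:Z\to[0,\infty)^k$ be continuous, with $J_a=0$ wherever $\mu_a=0$. For every $\eta>0$ there is a ReLU network $u$ such that the weights $x_a=\mu_a(z)e^{u(e_a,z)}$ satisfy*
$$|J|\cdot\mathrm{TV}\big(J/|J|,\,x/|x|\big)\le\eta\qquad\text{wherever }J\ne0.$$

*Proof.* By the triangle inequality, the left side is at most $|J-x|$. For the continuous function $u_a^*=\log\frac{J_a+\delta}{\mu_a+\delta}$ we have

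$$|\mu_ae^{u_a^*}-J_a|\le\delta+\frac{\delta J_a}{\mu_a+\delta}.$$

The right side decreases pointwise to zero as $\delta\downarrow0$, hence uniformly by Dini's theorem. Fix a small $\delta$. ReLU networks with one hidden layer are dense in the continuous functions on a compact set (Leshno et al., 1993), so we can approximate $u^*$ uniformly on $\{e_1,\dots,e_k\}\times Z$. ∎

*Proof of Lemma 1.* Every TCNet is proportional. If TCNets converge uniformly over assortments, their share maps converge uniformly on a dense subset of $\Delta$, and hence on $\Delta$. The limit is proportional.

Conversely, embed type $a$ as $(e_a,0)$. One head with zero query matrix, together with a residual connection, produces $(e_a,\mu)$. Apply Lemma 2 to the decoder with $Z=\Delta$ and $J=p$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Statements 1 and 2 are equivalent by Lemma 1.

### B.1 Circulating logits are rational and proportional

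Take $\varphi(\theta)=\psi(\langle n,\theta\rangle)$ in (2). Since $\psi'$ can be any continuous function,

$$\mathbb E_\sigma\big[\langle n,q\rangle\,\big|\,\langle n,\theta\rangle\big]=\langle n,\theta\rangle. \tag{5}$$

For nonzero $n\ge0$ we have $\langle n,\theta\rangle>0$ on $\Delta^\circ$. So (5) shows that the shares

$$p_a(n)=\int \frac{n_aq_a}{\langle n,\theta\rangle}\,d\sigma$$

sum to one. Each share is lower semicontinuous on $\Delta$ by Fatou's lemma. Their sum is constant, so each is continuous. Thus (3) is a proportional choice model.

Now write $1/\langle n,\theta\rangle=\int_0^\infty e^{-t\langle n,\theta\rangle}dt$ and substitute in (1). If $i$ has type $b$, $\mathcal C$ has counts $m$, and $\mathcal T\setminus\mathcal C$ has counts $c$, then

$$\mathrm{BM}(i,\mathcal C,\mathcal T)=\int\!\!\int_0^\infty q_b\,e^{-t\langle m,\theta\rangle}\prod_a(1-e^{-t\theta_a})^{c_a}\,dt\,d\sigma\ \ge0. \tag{6}$$

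Hence the model is rational.

### B.2 Rational proportional models are circulating logits

For positive $n$, let $g_a(n)=p_a(n)/n_a$. This function is continuous and homogeneous of degree $-1$.

**Step 1: a Laplace transform.** We use the theorem of Hildebrandt and Schoenberg (1933). It states that an array $G$ on $\mathbb N_0^k$ is the moment array of a finite positive measure on $[0,1]^k$ if and only if

$$\prod_b(I-T_b)^{c_b}G\ge0\qquad\text{for all }c\in\mathbb N_0^k,$$

where $T_b$ increases coordinate $b$ by one. The measure is unique.

For $G(m)=g_a(\mathbf 1+m)$, these differences are the sums (1) in which $\mathcal C$ has counts $\mathbf 1+m$ and $\mathcal T\setminus\mathcal C$ has counts $c$. Therefore $g_a(\mathbf 1+m)=\int \prod_b t_b^{m_b}\,\rho(dt)$.

If $m\ge\mathbf 1$, only $(0,1]^k$ contributes. Substituting $t_b=e^{-y_b}$ gives a locally finite measure $\nu$ on $[0,\infty)^k$ with

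$$g_a(n)=\int e^{-\langle n,y\rangle}\nu(dy)\qquad\text{for integer }n\ge2\cdot\mathbf 1.$$

**Step 2: polar coordinates.** Let $\ell$ be a positive integer. At these $n$, the measure $\nu_\ell(E)=\ell\,\nu(E/\ell)$ has transform $\ell g_a(\ell n)=g_a(n)$. Multiply both measures by $e^{-2\langle\mathbf 1,y\rangle}$ and apply uniqueness in the moment problem. This gives $\nu_\ell=\nu$. Thus $\nu(tE)=t\nu(E)$ for all rational $t>0$, and in particular $\nu(\{0\})=0$.

We now decompose $\nu$ as is done for exponent measures in extreme value theory (de Haan and Resnick, 1977). For Borel $F\subseteq\Delta$, the function

$$t\mapsto\nu\{s\theta:0<s\le t,\ \theta\in F\}$$

is monotone, and it is linear on the rationals. It therefore equals $t\sigma_a(F)$ for a finite measure $\sigma_a$. So $\nu$ is the image of $dt\otimes\sigma_a$ under $(t,\theta)\mapsto t\theta$, and

$$g_a(n)=\int_\Delta\frac{\sigma_a(d\theta)}{\langle n,\theta\rangle}. \tag{7}$$

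Homogeneity and continuity extend (7) to all positive real $n$.

Put $\sigma=\sum_a\sigma_a$ and $q_a=d\sigma_a/d\sigma$. Then $q\in\Delta$ almost everywhere, and $\sigma$ has mass $\sum_ag_a(\mathbf 1)=1$.

**Step 3: balance.** Apply $\sum_an_ag_a(n)=1$ at $n=\mathbf 1+s\xi$, with $\xi\in\mathbb R^k$ and small $s\neq0$. This gives

$$\int\frac{\langle\xi,q-\theta\rangle}{1+s\langle\xi,\theta\rangle}\,d\sigma=0.$$

Expanding in $s$ proves (2) for every $\varphi=\langle\xi,\theta\rangle^j$. Powers of linear forms span the polynomials, which are $C^1$-dense on a cube containing $\Delta$. So (2) holds for all $\varphi$.

**Step 4: no boundary mass.** Let $F_b=\{\theta_b=0\}$ and $n=e_b+\delta(\mathbf 1-e_b)$. On $F_b$ we have $\langle n,\theta\rangle=\delta$. Hence

$$\sigma_b(F_b)\le\delta\,p_b(n),\qquad \sigma_a(F_b)\le p_a(n)\quad(a\ne b).$$

As $\delta\to0$, continuity gives $p_a(n)\to p_a(e_b)=0$ for $a\neq b$. Thus $\sigma(F_b)=0$.

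By B.1, the pair $(\sigma,q)$ defines a continuous share map. It agrees with $p$ on $\Delta^\circ$, and hence on $\Delta$.

### B.3 Uniqueness

Expanding (7) at $n=\mathbf 1+s\xi$ recovers every integral $\int\langle\xi,\theta\rangle^jd\sigma_a$, and these determine $\sigma_a$. If $P$ is a mixed logit with mixing measure $\pi$, it follows that $q_a\sigma=\theta_a\pi$ for each $a$. Summing over $a$ gives $\sigma=\pi$, and then $q=\theta$ almost everywhere. The converse is immediate.

For $k=2$, the coordinate $\theta_1$ determines $\theta$, so (5) with $n=e_1$ gives $q=\theta$. For $k\ge3$, the rounded logit is not a mixed logit. ∎

### B.4 Proof of Corollary 1

Treat the no-purchase item as type 0. The closure of the set of possible proportions is

$$Z=\{(1,n)/(1+|n|):n\in\mathbb N_0^k\}\cup(\{0\}\times\Delta).$$

The proof of Lemma 1 applies on $Z$. It shows that $P$ is approximable exactly when its shares extend continuously to $Z$, with zero share for each absent type. The points in the first part of $Z$ are isolated. So the condition says that the shares approach those of a proportional model $p$ on the $k$ types, uniformly as $|n|\to\infty$.

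By Theorem 1, it remains to show that any such $p$ is rational. Group the items of each type into blocks of size $\ell$. Rank the blocks by their best items, ignoring the no-purchase item. This gives a rational model on blocks. At block counts $n$, a block's probability differs from its probability under $P$ by at most the no-purchase probability at $\ell n$, which tends to zero. These rational models therefore converge pointwise to the model with shares $p$. The inequalities (1) pass to the limit. ∎

## Appendix C: Proof of Theorem 2

**Upper bound.** The restriction of $P$ to two types $a,b$ is rational and proportional. By Theorem 1 it is a mixed logit. Extend its taste vectors by zeros to all $k$ types, and let $Q$ be the average of the resulting $\binom k2$ mixed logits.

Let $\mathcal S_{ab}$ consist of the items of $\mathcal S$ with type $a$ or $b$. In a rational model, removing competitors cannot lower a choice probability. So for $i$ of type $a$,

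$$Q(i|\mathcal S)\ge\binom k2^{-1}\sum_{b\ne a}P(i|\mathcal S_{ab})\ge\frac2kP(i|\mathcal S).$$

Hence the divergence is at most $\log(k/2)$ on every assortment.

**Lower bound.** Let $p$ be the share map (4), and let $s$ be the share map of any mixed logit, with mixing measure $\pi$. On the positive orthant, each $s_a$ is either identically zero or everywhere positive. In the first case the divergence is infinite, so assume the second.

Both models are uniform within types, so their divergence is $\mathrm{KL}(p(n)\|s(n))$. By homogeneity and continuity, its supremum over assortments is at least its value at any positive real $n$. We average it along a closed loop of proportions.

Let $\omega$ be the $k$-periodic function with

$$\omega(x)=\frac{2e^{-2x}}{1-e^{-2k}}\qquad\text{on }[0,k),$$

and let $h(x)=\int_0^x\omega$. Then $h$ is increasing and $h(x+k)=h(x)+1$. For $\tau\in[0,k]$ and all integers $a$, set

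$$n_a(\tau)=e^{Lh(a-\tau)},\qquad v_a(\tau)=k\,\omega(a-\tau),$$

and let $n(\tau)=(n_1(\tau),\dots,n_k(\tau))$.

*The mixed logit along the loop.* The surplus $\Phi(\tau)=\int\log\langle n(\tau),\theta\rangle\,d\pi$ is Lipschitz, and almost everywhere

$$\Phi'=-\frac Lk\sum_{a=1}^k s_av_a.$$

Since $n(k)=e^{-L}n(0)$, we have $\Phi(k)-\Phi(0)=-L$. Therefore

$$\frac1k\int_0^k\sum_as_av_a\,d\tau=1.$$

Applying $\log x\le x-1$ to $x=s_av_a/p_a$ gives

$$\mathrm{KL}(p\|s)\ge\sum_ap_a\log v_a+1-\sum_as_av_a.$$

Averaging over $\tau$, we obtain

$$\mathrm{Gap}(P)\ge\frac1k\int_0^k\sum_ap_a(n(\tau))\log v_a(\tau)\,d\tau. \tag{8}$$

*The rounded logit along the loop.* Since $n_{a+k}=\beta n_a$, we have $W_a=n_{a+1}+\dots+n_{a+k}$. The terms increase, so $n_{a+k}\le W_a\le kn_{a+k}$. With $F(x)=h(x)-h(x-1)$, formula (4) then gives

$$|p_a(n(\tau))-F(a-\tau)|\le\frac{\log k}L.$$

The function $\log(k\omega)$ is bounded and does not depend on $L$. By periodicity, as $L\to\infty$ the right side of (8) tends to

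$$\int_0^kF(x)\log\big(k\omega(x)\big)\,dx.$$

Let $X$ be exponential with rate 2, and let $V$ be independent and uniform on $[0,1]$. Then $\omega$ is the density of $X$ modulo $k$, and $F$ is the density of $X+V$ modulo $k$. Moreover, $\omega(y)\ge2e^{-2y}$ for all $y\ge0$. The limit is therefore

$$\mathbb E\log\big(k\omega(X+V)\big)\ \ge\ \log(2k)-2\,\mathbb E(X+V)=\log(2k)-2.$$

**TCNets on the rounded logit.** By (4),

$$g_a(\mu)=\frac{\beta-1}L\int_0^1\frac{dt}{W_{a-1}(\mu)+t(\beta-1)\mu_a}.$$

This function is continuous and positive on all of $\Delta$. The network of Appendix A can approximate each $\log g_a$ uniformly within any $\delta>0$. All its log-probabilities are then within $2\delta$ of the true ones. So the divergence is at most $2\delta$ on every assortment. ∎

## Appendix D: Proof of Theorem 3

**Part (a).** Offer $N$ items of each type. Let $i$ and $j$ be distinct items of types $a$ and $b$. The probability that $i$ is first and $j$ is second is

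$$P(j|\mathcal S\setminus\{i\})-P(j|\mathcal S)=\int\frac{\theta_aq_b}{N(N-\theta_a)}\,d\sigma.$$

So the probability of the ordered pair of types $(a,b)$ tends to $\int\theta_aq_b\,d\sigma$ as $N\to\infty$.

Fix $a$ and put $m=\int\theta_a\,d\sigma$. Taking $\varphi=\theta_a$ and $\varphi=\theta_a^2$ in (2) gives

$$\int q_a\,d\sigma=m,\qquad\int\theta_aq_a\,d\sigma=\int\theta_a^2\,d\sigma.$$

Let $Y$ count the items of type $a$ in the basket. In the limit, $\mathbb EY=2m$ and $\Pr(Y=2)=m^2+\mathrm{Var}_\sigma(\theta_a)$.

For the network, the first-choice share $s$ of type $a$ does not depend on $N$. By continuity of the utilities, its second-choice share tends to $s$ whatever was chosen first. So $Y$ tends to a $\mathrm{Binomial}(2,s)$ variable.

Consider the test function

$$\psi(Y)=\mathbb 1\{Y=2\}-\tfrac12(m+s)Y.$$

Its three values lie in an interval of length at most one. Its limiting mean is $\mathrm{Var}_\sigma(\theta_a)-ms$ under the true model and $-ms$ under the network. This proves the bound.

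If all the variances vanish, then $\sigma$ is a point mass. Condition (2) gives $q=\theta$ there, so $P$ is an MNL. Conversely, an MNL is generated by the ranking obtained from repeated MNL choices. A TCNet with context-free utilities reproduces these choices exactly.

**Part (b).** For $c\in\mathbb N_0^k$ with $|c|<r$, let $J_{c,b}(n)$ be the probability that the best $|c|$ items have counts $c$ and the next item has type $b$. It is zero unless $n\ge c+e_b$. In that case,

$$J_{c,b}(n)=(n_b-c_b)\prod_a\binom{n_a}{c_a}\cdot\mathrm{BM},$$

where BM is given by (6) with $m=n-c$.

Let $|n|\to\infty$ with $n/|n|\to\mu$. Replace $t$ by $t/|n|$ in (6) and apply Fatou's lemma. This gives

$$\liminf J_{c,b}(n)\ \ge\ J^\infty_{c,b}(\mu):=\frac{|c|!}{\prod_ac_a!}\int\frac{\mu_bq_b\prod_a(\mu_a\theta_a)^{c_a}}{\langle\mu,\theta\rangle^{|c|+1}}\,d\sigma.$$

(If the right side is positive, then $n\ge c+e_b$ eventually, so the formula applies.)

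Fix $j<r$ and sum over all $b$ and all $c$ with $|c|=j$. The $J_{c,b}(n)$ sum to one. So do the $J^\infty_{c,b}(\mu)$, by the multinomial theorem and (5). Hence $J_{c,b}(n)\to J^\infty_{c,b}(\mu)$ along every such sequence.

It follows that $J_c=(J_{c,b})_b$ extends continuously to the compact closure $Z$ of

$$\{(c,\,n/|n|,\,1/|n|):\ |c|<r\le|n|,\ n\ge c\}.$$

The candidate proportions $\mu^{\mathcal C}=(n-c)/(|n|-|c|)$ also extend continuously to $Z$, and $J_{c,b}$ vanishes wherever $\mu^{\mathcal C}_b$ does.

A cross-attention head with zero queries supplies $\mu^{\mathcal S}$. With the two extra inputs, the decoder therefore receives the point of $Z$. Choose it by Lemma 2, with $\mu=\mu^{\mathcal C}$ and $J=J_c$.

Given the set of the best $j$ items, the true next item is uniform within its type, by (6), and its type has law $J_c/|J_c|$. The counts $c$ occur with probability $|J_c|$. Averaged over the true set, the TV error of the network's next choice is thus at most $k^j\eta$.

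Applying a common transition kernel does not increase TV distance, so the errors of successive steps add. Hence $e_r(P,f)\le\eta\sum_{j<r}k^j$, and $\eta$ is arbitrary. ∎

## Appendix E: Proof of Theorem 4

A rational TCNet satisfies Theorem 1. Fix a type $c$, fix positive real values of $n_b$ for $b\ne c$, and put $n_c=z$. Let $u_a(z)$ be the utilities at $\mu^{\mathcal C}=\mu^{\mathcal S}=n/|n|$. We continue $u_a-u_b$ into the complex plane in two ways.

**Continuation from rationality.** By (7), each $g_a(z)$ is holomorphic on $\mathbb C\setminus(-\infty,0]$. Softmax probabilities are positive, so $\sigma_a\ne0$. Since $\sigma_a$ is carried by $\Delta^\circ$, the imaginary parts of $g_a(z)$ and $z$ have opposite signs. Using principal logarithms, the function

$$D(z)=\log g_a(z)-\log g_b(z)$$

is therefore holomorphic on the same domain, with $|\mathrm{Im}\,D|<\pi$. For $z>0$ it equals $u_a(z)-u_b(z)$.

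**Continuation from the architecture.** The network computes its utilities from $z$ and real constants by finitely many operations of the following kinds:

- sums, products, and entire functions that are real on $\mathbb R$ (the exponential and GELU);
- ReLU;
- reciprocals of quantities that are positive for $z>0$;
- square roots of the form $\sqrt{\epsilon+y_1^2+\dots+y_m^2}$.

For $G\subseteq(0,\infty)$, let $A(G)=\{\rho e^{i\phi}:\rho\in G,\ 0\le\phi\le\pi\}$.

*Claim.* There is an open $G\subseteq(0,\infty)$ with countable complement such that every computed quantity extends from $G$ holomorphically to a neighborhood of $A(G)$, with real values on $-G$.

We argue by induction over the operations, starting from $G=(0,\infty)$. Operations of the first kind preserve the claim.

For the others, let $I$ be a component of $G$, and let $y$ be an extended quantity that is not identically zero on $I$. Then $y$ has finitely many zeros in $A(I')$ for every compact interval $I'\subset I$. Deleting the moduli of its zeros keeps $G$ open with countable complement. After this deletion, each operation is handled as follows.

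- For ReLU, the argument is identically zero or has constant sign on each component. The output there is the argument or zero, and we extend it accordingly.
- For a reciprocal, the argument has no zeros in $A(G)$. The reciprocal extends and is real on $-G$.
- For a square root, the radicand has no zeros on the simply connected set $A(I)$, for each remaining component $I$. The positive root on $I$ therefore extends. On $-I$ the $y_j$ are real, so the radicand is at least $\epsilon$ and both of its roots are real.

This proves the claim.

**Comparing the continuations.** By the identity theorem, $D$ agrees with the extension of $u_a-u_b$ on the interior of $A(G)$. So $\mathrm{Im}\,D$ has boundary value zero at every point of $G\cup(-G)$, which is almost every real point.

A bounded harmonic function on the upper half-plane is the Poisson integral of its boundary values. Hence $\mathrm{Im}\,D\equiv0$, and $D$ is constant.

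Thus $u_a-u_b$ is constant along every coordinate line of the positive orthant. It is therefore constant on the orthant, and on $\Delta$ by continuity. The model is an MNL.

**General features.** The sums (1) are continuous in the feature vectors. Since the feature set has no isolated points, repeated vectors are limits of distinct ones, so (1) also holds with repetitions. The argument above gives an MNL on every finite set of features. Its weight ratios are the network's binary choice odds, so they agree across these sets and define a single MNL. ∎
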